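\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Linear Programs with Parametric Constraint Matrices and Bounded Variables: Approximation without Dual Bounds}
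\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
It is NP-hard to minimize or maximize the optimal value of a linear program over a scalar parameter in its constraint matrix $A+\lambda D$.
The main obstacle reported in practice is the presence of parametric equality constraints, whose multipliers can be arbitrarily large.
We show that, when the primal variables are bounded, both problems can be approximated with no control over these multipliers.

Our main result is geometric and holds for every pencil and every norm.
If $D$ has rank $r$, the parameter range splits into $O(r/\eps)$ intervals, on each of which all kernels of the pencil are obtained from one kernel by linear maps within $\eps$ of the identity.
This count is optimal up to a constant factor, and it does not depend on the dimension, the entries or the conditioning of the pencil.
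For rational data and the maximum norm, the intervals can be computed in time polynomial in the input length and $1/\eps$.

It follows that $O(r/\eps)$ linear programs approximate the whole value function, if the variable bounds may be relaxed by $O(\eps)$ times their range. The equalities are kept exact.
No relaxation is needed if, for every parameter value, some feasible point stays at relative distance at least $\delta>0$ from the bounds.
With the objective scaled to have range at most one, the value function then has total variation at most $70r/\delta$, and its infimum and supremum can be computed within $\eps$ in time polynomial in the input length, $1/\delta$ and $1/\eps$.
Unless $\mathrm{P}=\mathrm{NP}$, the dependence on $1/\eps$ cannot be made polylogarithmic.
\end{abstract}

\section{Introduction}

When a parameter enters the constraint matrix of a linear program, the optimal value is no longer a convex or concave function of it.
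We consider programs with parametric equalities and bounded variables,
\begin{equation*}
\begin{aligned}
f(\lambda)\;=\;\min_{\bx\in\R^n}\quad & \bc^\top\bx\\
\text{s.t.}\quad & (A+\lambda D)\bx=\bb,\\
& \zero\le\bx\le\one,
\end{aligned}
\tag{$\mathcal P(\lambda)$}\label{prob:P}
\end{equation*}
where $\lambda$ ranges over an interval $\Lambda$.
Inequality constraints and other finite bounds fit this form after slack variables are added and the variables are rescaled.
We wish to find the best and the worst case,
\[
\inf_{\lambda\in\Lambda}f(\lambda)\qquad\text{and}\qquad\sup_{\lambda\in\Lambda}f(\lambda),
\]
and to decide whether the program is feasible throughout $\Lambda$.

Boveroux, Carvalho, Lodi and Louveaux~\cite{bcll} proved that optimizing the value function over a matrix parameter is NP-hard in both directions.
In their experiments the worst-case problem was much harder than the best-case one, and almost every unsolved instance contained a parametric equality.
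The multiplier of such a row is free, and the solver usually found no finite bound on the optimum.
They closed with two questions: whether valid bounds on the multipliers can make the relaxation informative, and whether a dedicated method can branch on $\lambda$ alone.

The obvious way to branch on $\lambda$ is to use a uniform grid.
The required mesh, however, depends on the slope of $f$, and hence again on the multipliers.
For a small number $\eta>0$, consider
\[
f(\lambda)=\min\left\{u_1\;\middle|\;\eta u_1+\lambda u_2=\tfrac{\eta}{2},\ \ \lambda u_1-\eta u_2=0,\ \ -1\le u_1,u_2\le1\right\}.
\]
The unique solution stays far from the bounds, and
\[
f(\lambda)=\frac{\eta^2}{2(\eta^2+\lambda^2)}.
\]
This is a spike of height $1/2$ and width about $\eta$, and $\eta$ can be exponentially small in the input length.
Yet the total variation of $f$ is at most one for every $\eta$, so a few well-placed samples describe it.

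We prove that this is a general phenomenon.
The solution set of the equalities can move arbitrarily fast, but the total distance that it travels is bounded by a constant times the rank of $D$.

\subsection{Related work}

Our results draw on parametric programming, on the conditioning of linear programs, and on the geometry of rational curves.

Freund~\cite{freund} expresses the derivative of $f$ through primal and dual solutions, and Zuidwijk~\cite{zuidwijk} describes $f$ on each interval where a basis stays optimal.
Such a piecewise analysis may involve exponentially many subproblems~\cite{istace}.
Derval et al.~\cite{derval} instead compute upper and lower bounds on $f$ over intervals.
The polynomial cases identified in~\cite{bcll} require $D$ to have entries of one sign, a single non-zero row, or a single non-zero column.
Approximation algorithms are available for parameters in the right-hand side~\cite{nemesch} and for nonconvex objectives of low rank~\cite{mittal}.
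To our knowledge, no earlier method approximates the extrema of $f$ in a time that is independent of the conditioning of the parametric equalities.

Renegar~\cite{renegar94} bounds the sensitivity of a linear program in terms of its distance to ill-posedness, which is tiny in the example above.
Discretization schemes for polynomial optimization, such as that of Bienstock and Mu\~noz~\cite{bienstock}, avoid this dependence by accepting a small residual in the constraints.
For equalities, a small residual can change the value by a constant (Section~\ref{sec:duals}).
The idea of describing a linear program by a subspace, rather than by a matrix that represents it, appears in the condition measures of Belloni and Freund~\cite{belloni} and of Amelunxen and B\"urgisser~\cite{amelunxen}.
The difficulty of finding valid bounds on multipliers in bilevel optimization is studied by Kleinert et al.~\cite{kleinert}.

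The closest relative of our main estimate is Spijker's lemma, which bounds the length of the curve traced by a scalar rational function in terms of its degree~\cite{spijker,wegert}.
The kernels of a pencil form a rational curve in a Grassmannian, as in the work of Martin and Hermann~\cite{martin}.
In the Euclidean norm, integral geometry is the classical tool for bounding the length of such a curve, and we do not claim that case as new.
Linear programming calls for the maximum norm, and comparing the two norms loses a factor that grows with the dimension.
We avoid this loss by a different argument, which combines four known ideas:
the transport of subspaces by infinitesimal generators~\cite{kato},
the low rank of Loewner matrices~\cite{antoulas},
the square summability of the eigenvalues of nuclear operators~\cite{koenig},
and the comparison of trace and Frobenius norm that gives rank bounds for perturbed identity matrices~\cite{alon}.

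\subsection{Our contributions}

Let $r$ be the rank of $D$. Section~\ref{sec:statement} restates the problem in terms of the kernel of a pencil.

In Section~\ref{sec:length}, we prove that this kernel traces a curve of length at most $23r$, in every norm.
We deduce that $\Lambda$ splits into at most $61r/\eps$ intervals on which the kernel is constant up to a linear map within $\eps$ of the identity.
The partition does not depend on the objective. For rational data and the maximum norm, it can be computed in time polynomial in the input length and $1/\eps$.

In Section~\ref{sec:approx}, we solve one linear program per interval.
For every instance of~\ref{prob:P}, this approximates $f$ up to a small relaxation of the variable bounds.
If the instance has a uniform margin $\delta>0$ from these bounds, it approximates $f$ itself, with $O(r/(\delta\eps))$ intervals and without prior knowledge of $\delta$.
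We also bound the total variation of $f$ under this condition, and we extend the algorithm, with a larger polynomial count, to any fixed number of parameters.

In Section~\ref{sec:limits}, we show that the dependence of the partition on $r$ and $\eps$ is optimal, and that exponentially high accuracy is NP-hard to reach even for $\delta\ge1/4$.
We also show that valid bounds on the multipliers can be exponential on instances where our partition has a single interval.
For programs with bounded variables, this addresses both questions of~\cite{bcll}: branching on $\lambda$ alone gives an approximation scheme, and the scheme needs no dual bounds.
Section~\ref{sec:conclusion} lists what remains open.

\section{Problem statement}\label{sec:statement}

An instance consists of $A,D\in\Q^{m\times n}$, $\bb\in\Q^m$, $\bc\in\Q^n$ and $\Lambda=[\lambda_1,\lambda_2]$, with rational endpoints $\lambda_1<\lambda_2$.
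We assume that $r=\rank D\ge1$ and scale the objective so that $\|\bc\|_1\le1$.
Write
\[
X(\lambda)=\{\bx\in\R^n\mid(A+\lambda D)\bx=\bb\}.
\]
For $\tau\ge0$, the value with relaxed bounds is
\[
f_\tau(\lambda)=\min\{\bc^\top\bx\mid\bx\in X(\lambda),\ -\tau\one\le\bx\le(1+\tau)\one\},
\]
with value $+\infty$ in case of infeasibility. Thus $f=f_0$, and the equalities are never relaxed.

\begin{definition}
The \emph{margin} at $\lambda$ is
\[
\mu(\lambda)=\max\{\sigma\in\R\mid\sigma\one\le\bx\le(1-\sigma)\one\text{ for some }\bx\in X(\lambda)\},
\]
with $\mu(\lambda)=-\infty$ if $X(\lambda)$ is empty. The margin of the instance is $\delta=\inf_{\lambda\in\Lambda}\mu(\lambda)$.
\end{definition}

We always have $\delta\le1/2$, and \ref{prob:P} is feasible exactly when $\mu(\lambda)\ge0$.
The margin depends only on the sets $X(\lambda)$, and not on the equations used to describe them.

\begin{remark}\label{rem:form}
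Any program with finite bounds on its variables can be brought to the form~\ref{prob:P} without changing $r$.
Each inequality receives a slack variable, which is bounded because $\bx$ and $\lambda$ are.
The variables are then translated and scaled to $[0,1]$.
The translation may create multiples of $\lambda$ on the right-hand side. These are moved to the left with one more variable, fixed to $1/2$ by an equality, whose column in $D$ is a combination of the other columns.
Tolerances and margins are therefore relative to the range of each variable or slack.
The model of~\cite{bcll} does not require upper bounds on the variables. Our algorithms apply to it once finite bounds that retain an optimal solution are supplied.
\end{remark}

\subsection{Reformulation in terms of subspaces}

Let $B(\lambda)=B_0+\lambda B_1$ be a real $m\times N$ pencil with $\rank B_1\le r$.
Let $W(\lambda)=\ker B(\lambda)$, and let $\Pi(\lambda)$ be the orthogonal projector onto $W(\lambda)$.
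Fix any norm $\|\cdot\|$ on $\R^N$. We use the same symbol for the induced operator norm and write $\|\cdot\|_*$ for the dual norm on $\R^N$.
Define
\[
d(s,t)=\min\{\|Z\|\mid Z\in\R^{N\times N},\ (I+Z)W(s)\subseteq W(t)\}.
\]
This quantity need not be symmetric. It satisfies
\begin{align}
1+d(s,u)&\le(1+d(s,t))(1+d(t,u)),\label{eq:triangle}\\
d(s,t)&\le\|\Pi(t)-\Pi(s)\|.\label{eq:proj}
\end{align}
The first inequality follows by composing the two maps, and the second by taking $Z=\Pi(t)-\Pi(s)$.

Let $G(\lambda)=B(\lambda)^\top B(\lambda)$, and let $e_j(\lambda)$ be the $j$-th elementary symmetric function of its eigenvalues, with $e_0=1$.
Each $e_j$ is a polynomial in $\lambda$.
The rank of $B(\lambda)$ is the largest $p$ with $e_p(\lambda)\ne0$, and for this $p$
\begin{equation}\label{eq:formula}
\Pi(\lambda)=\frac{1}{e_p(\lambda)}\sum_{j=0}^p(-1)^je_{p-j}(\lambda)\,G(\lambda)^j.
\end{equation}
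Indeed, the right-hand side is the product of the matrices $I-G(\lambda)/\nu$ over the non-zero eigenvalues $\nu$ of $G(\lambda)$.

We call $\lambda\in\R$ \emph{regular} if $B(\lambda)$ has the largest rank attained by the pencil, and \emph{exceptional} otherwise.
Every minor of $B(\lambda)$ is a polynomial of degree at most $r$, so there are at most $r$ exceptional values.
By~\eqref{eq:formula}, $\Pi$ is smooth on the regular values.

For~\ref{prob:P}, we take $N=n+1$, the maximum norm, and the pencil
\begin{equation}\label{eq:pencil}
B(\lambda)=[\,A+\lambda D\mid-\bb\,].
\end{equation}

\begin{lemma}\label{lem:move}
Let $\bx\in X(s)$ and $R=\max\{1,\|\bx\|_\infty\}$. If $d(s,t)\le\theta<1/R$ for the pencil~\eqref{eq:pencil}, then some $\bx'\in X(t)$ satisfies
\[
\|\bx'-\bx\|_\infty\le\frac{\theta R(1+R)}{1-\theta R}.
\]
\end{lemma}

\begin{proof}
Since $(\bx,1)\in W(s)$, there is a vector $(\bx+\mathbf z,1+z_0)\in W(t)$ with $\|\mathbf z\|_\infty\le\theta R$ and $|z_0|\le\theta R$.
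The point $\bx'=(\bx+\mathbf z)/(1+z_0)$ lies in $X(t)$, and $\bx'-\bx=(\mathbf z-z_0\bx)/(1+z_0)$.
\end{proof}

\section{The curve of kernels}\label{sec:length}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
Let $B(\lambda)=B_0+\lambda B_1$ be a real $m\times N$ pencil with $\rank B_1\le r$, where $r\ge1$. Fix a norm on $\R^N$ and $0<\eps\le1$.
Then $\Lambda$ can be partitioned into at most $61r/\eps$ intervals $J$, some of which may be single points, with representatives $\lambda_J\in J$ such that
\[
d(\lambda_J,\lambda)\le\eps\quad\text{and}\quad d(\lambda,\lambda_J)\le\eps\qquad\text{for all }\lambda\in J.
\]
For rational data and the maximum norm, such a partition can be computed in time polynomial in the encoding length and $1/\eps$.
Its endpoints are algebraic numbers, and its representatives are rational, except for at most $r$ exceptional values.
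\end{theorem}

In Section~\ref{sec:speed}, we define the speed of $W(\lambda)$.
In Section~\ref{sec:rank}, we show that the speed cannot be high at many well-separated points.
Section~\ref{sec:integral} turns this into a bound on the total length, and Section~\ref{sec:partition} constructs the partition.

\subsection{Speed and its dual certificate}\label{sec:speed}

\begin{definition}
Let $\lambda$ be regular. A matrix $Z\in\R^{N\times N}$ is a \emph{generator} at $\lambda$ if
\[
B(\lambda)Z\bw=-B_1\bw\qquad\text{for all }\bw\in W(\lambda).
\]
The \emph{speed} $\rho(\lambda)$ is the smallest norm of a generator at $\lambda$.
\end{definition}

Differentiating $B\Pi=0$ shows that the derivative $\Pi'(\lambda)$ is a generator.
The generators therefore form the non-empty affine space
\begin{equation}\label{eq:generators}
\{Z\mid(I-\Pi)(Z-\Pi')\Pi=0\},
\end{equation}
where $\Pi$ and $\Pi'$ are evaluated at $\lambda$.

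The speed is continuous on the regular values.
It is lower semicontinuous because a limit of generators is a generator.
It is upper semicontinuous because the map $Z\mapsto Z-(I-\Pi)(Z-\Pi')\Pi$ depends continuously on $\lambda$, fixes the generators, and sends every matrix to a generator.

\begin{lemma}\label{lem:transport}
If $s$, $t$ and all values between them are regular, then
\[
\log(1+d(s,t))\le\left|\int_s^t\rho(\lambda)\,d\lambda\right|.
\]
\end{lemma}

\begin{proof}
Let $Z$ be a generator of minimum norm at a regular value $\lambda$. For small $h$ of either sign, set
\[
Z_h=hZ-(I-\Pi(\lambda+h))(I+hZ)\Pi(\lambda).
\]
For $\bw\in W(\lambda)$, we have $(I+Z_h)\bw=\Pi(\lambda+h)(I+hZ)\bw\in W(\lambda+h)$.

The subtracted term in $Z_h$ equals $h\bigl((I-\Pi)Z\Pi-\Pi'\Pi\bigr)+O(h^2)$.
Differentiating $\Pi^2=\Pi$ gives $\Pi\Pi'\Pi=0$, so~\eqref{eq:generators} yields $(I-\Pi)Z\Pi=\Pi'\Pi$.
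Hence $Z_h=hZ+O(h^2)$, and
\[
d(\lambda,\lambda+h)\le\rho(\lambda)|h|+O(h^2).
\]

The function $\varphi(\lambda)=\log(1+d(s,\lambda))$ vanishes at $s$ and is locally Lipschitz, by~\eqref{eq:triangle} and~\eqref{eq:proj}.
By~\eqref{eq:triangle} and the last estimate, $|\varphi'|\le\rho$ wherever $\varphi$ is differentiable. Integration gives the claim.
\end{proof}

\begin{lemma}\label{lem:certificate}
Let $t$ be regular with $\rho(t)>0$. There is a matrix $S\in\R^{N\times N}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\tr(ZS)=\rho(t)$ for every generator $Z$ at $t$.
\item $S=\sum_k\alpha_k\bx_k\by_k^\top$ is a finite convex combination, with $\|\bx_k\|\le1$ and $\|\by_k\|_*\le1$.
\item The columns of $S$ lie in $W(t)$, and $S=YB(t)$ for some matrix $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The affine space of generators is at distance $\rho(t)$ from the origin.
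By the Hahn--Banach theorem, some linear functional $Z\mapsto\tr(ZS)$ of dual norm one is equal to $\rho(t)$ on this space. This gives~(i).

We have $\|Z\|=\max\{\tr(Z\bx\by^\top)\mid\|\bx\|\le1,\ \|\by\|_*\le1\}$.
The dual unit ball is therefore the convex hull of these matrices $\bx\by^\top$, which gives~(ii).

For every matrix $F$, the matrix $F-(I-\Pi)F\Pi$ is a direction of the affine space~\eqref{eq:generators}, so the functional vanishes on it.
Thus $\tr(FS)=\tr\bigl(F\,\Pi S(I-\Pi)\bigr)$ for all $F$, that is, $S=\Pi S(I-\Pi)$.
The columns of $S$ lie in $W(t)$. Moreover, $S$ vanishes on $\ker B(t)$, so it factors through $B(t)$.
\end{proof}

\subsection{A rank inequality}\label{sec:rank}

The next lemma is the core of the argument.
We assemble the certificates at different points into one matrix, which has few non-zero eigenvalues, a large trace and small off-diagonal blocks.

\begin{lemma}\label{lem:rank}
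Let $t_1,\dots,t_K$ be distinct regular values with speeds $\rho_i=\rho(t_i)>0$. Then
\[
K\;\le\;r+\sum_{i\ne j}\frac{1}{\rho_i\rho_j(t_i-t_j)^2},
\]
where the sum runs over ordered pairs.
\end{lemma}

\begin{proof}
Let $Z_i$ be a generator of norm $\rho_i$ at $t_i$, and let
\[
S_i=Y_iB(t_i)=\sum_k\alpha_{ik}\bx_{ik}\by_{ik}^\top
\]
be the certificate given by Lemma~\ref{lem:certificate}.
Define a block matrix $Q$, with $K\times K$ blocks of size $N\times N$, by
\[
Q_{ii}=Z_i,\qquad Q_{ij}=\frac{I}{t_j-t_i}\quad(i\ne j).
\]

We claim that
\begin{equation}\label{eq:loewner}
S_iQ_{ij}\bw=-Y_iB_1\bw\qquad\text{for all }i,j\text{ and all }\bw\in W(t_j).
\end{equation}
For $i=j$, this is the definition of a generator, multiplied by $Y_i$.
For $i\ne j$, it follows from $B(t_i)\bw=(B(t_i)-B(t_j))\bw=(t_i-t_j)B_1\bw$.

Let $\hat S$ be the block diagonal matrix with blocks $S_i/\rho_i$.
The columns of $S_j$ lie in $W(t_j)$, so by~\eqref{eq:loewner} the block $(i,j)$ of $\hat SQ\hat S$ is
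\[
-\frac{Y_i}{\rho_i}\,B_1\,\frac{S_j}{\rho_j}.
\]
The whole matrix thus factors through $B_1$, and $\rank(\hat SQ\hat S)\le r$.

Write $\hat S=UV^\top$, where $U$ and $V$ are block diagonal and their $i$-th blocks have columns $\sqrt{\alpha_{ik}/\rho_i}\,\bx_{ik}$ and $\sqrt{\alpha_{ik}/\rho_i}\,\by_{ik}$, respectively.
Consider the square matrix $H=V^\top QU$, whose entries are
\[
H_{(i,k),(j,l)}=\sqrt{\frac{\alpha_{ik}\alpha_{jl}}{\rho_i\rho_j}}\;\by_{ik}^\top Q_{ij}\bx_{jl}.
\]
It has three properties.

First, $H^3=V^\top Q(\hat SQ\hat S)QU$ has rank at most $r$.
Hence $H$ has at most $r$ non-zero complex eigenvalues, counted with algebraic multiplicity.

Second, by Lemma~\ref{lem:certificate}(i),
\[
\tr H=\tr(Q\hat S)=\sum_i\frac{\tr(Z_iS_i)}{\rho_i}=K.
\]

Third, $|\by_{ik}^\top Q_{ij}\bx_{jl}|\le\|Q_{ij}\|$ and $\sum_k\alpha_{ik}=1$. The Frobenius norm of $H$ therefore satisfies
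\[
\|H\|_F^2\le\sum_{i,j}\frac{\|Q_{ij}\|^2}{\rho_i\rho_j}=K+\sum_{i\ne j}\frac1{\rho_i\rho_j(t_i-t_j)^2}.
\]

By Schur's inequality, the eigenvalues $\nu$ of $H$ satisfy $\sum|\nu|^2\le\|H\|_F^2$.
Every complex number satisfies $2\operatorname{Re}\nu-|\nu|^2\le1$. Summing over the non-zero eigenvalues gives
\[
2K-\|H\|_F^2\le\sum_{\nu\ne0}\bigl(2\operatorname{Re}\nu-|\nu|^2\bigr)\le r,
\]
and the lemma follows from the bound on $\|H\|_F^2$.
\end{proof}

\subsection{The total length}\label{sec:integral}

\begin{theorem}\label{thm:length}
For every real pencil $B_0+\lambda B_1$ with $\rank B_1\le r$, where $r\ge1$, and for every norm,
\[
\int_{\R}\rho(\lambda)\,d\lambda\le23r.
\]
\end{theorem}

\begin{proof}
We first strengthen Lemma~\ref{lem:rank} to
\begin{equation}\label{eq:truncated}
K\le r+\sum_{i\ne j}\min\left\{\frac12,\ \frac1{\rho_i\rho_j(t_i-t_j)^2}\right\},
\end{equation}
by induction on $K$.
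If no term is truncated, this is the lemma.
Otherwise, some pair of points contributes $1/2$ in each of its two orders.
Deleting one of these two points lowers the left-hand side by one and the right-hand side by at least one, and the induction hypothesis applies.

Let $C$ be a finite union of compact intervals of regular values, and let $\ell=\int_C\rho$.
It suffices to bound $\ell$, and we may assume that $\ell>0$.
Draw $t_1,\dots,t_K$ independently from $C$ with density $\rho/\ell$. Almost surely, they are distinct and have positive speeds.
Each term of the sum in~\eqref{eq:truncated} has expectation
\[
E=\frac1{\ell^2}\iint_{C\times C}\min\left\{\frac{\rho(s)\rho(t)}2,\ \frac1{(s-t)^2}\right\}ds\,dt.
\]
By symmetry, we may restrict the integral to the region where $\rho(t)\le\rho(s)$, at the cost of a factor two.
Since $\int_\R\min\{a^2,u^{-2}\}\,du=4a$ for $a\ge0$, we obtain
\[
E\le\frac2{\ell^2}\int_C\int_\R\min\left\{\frac{\rho(s)^2}2,\ \frac1{u^2}\right\}du\,ds
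=\frac2{\ell^2}\int_C2\sqrt2\,\rho(s)\,ds=\frac{4\sqrt2}{\ell}.
\]
Taking expectations in~\eqref{eq:truncated} with $K=2r$ gives $r\le2r(2r-1)\cdot4\sqrt2/\ell$.
Hence $\ell\le8\sqrt2\,(2r-1)<23r$.
\end{proof}

\subsection{Construction of the partition}\label{sec:partition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We build a fine partition from the entries of $\Pi$ and then merge its parts.

Choose $\eta>0$ such that every $N\times N$ matrix with entries in $[-\eta,\eta]$ has norm at most $\eps/3$. For the maximum norm, take $\eta=\eps/(3N)$.
Let $p$ be the rank at the regular values, and write $\Pi=P/e_p$ as in~\eqref{eq:formula}.
Cut $\Lambda$ at its endpoints and at the real roots of all non-zero polynomials among
\begin{equation}\label{eq:cuts}
e_p\qquad\text{and}\qquad P_{kl}-j\eta\,e_p\quad(1\le k,l\le N,\ j\in\mathbb Z,\ |j\eta|\le1).
\end{equation}
The exceptional values in $\Lambda$ are among the cut points, and each of them becomes a part of the final partition.
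We attach every other cut point to an adjacent open interval, and we call the resulting intervals \emph{elementary}.

The entries of an orthogonal projector lie in $[-1,1]$.
In the interior of an elementary interval, each entry of $\Pi$ is constant or avoids all multiples of $\eta$, so it varies by at most $\eta$.
By continuity and~\eqref{eq:proj}, $d(s,t)\le\eps/3$ for all $s,t$ in the same elementary interval.
Choose a rational sample point in the interior of each elementary interval.

The regular values of $\Lambda$ form at most $r+1$ connected components. Scan the elementary intervals of each component from left to right.
The first one opens a part $J$, and its sample point is the representative $\lambda_J$.
The next elementary interval, with sample point $u$, joins the current part if
\[
d(\lambda_J,u)\le\eps/2\qquad\text{and}\qquad d(u,\lambda_J)\le\eps/2.
\]
Otherwise, it opens a new part with representative $u$.
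Since $(1+\eps/2)(1+\eps/3)\le1+\eps$, inequality~\eqref{eq:triangle} shows that every part has the required property.

If $\lambda_J<\lambda_{J'}$ are consecutive representatives in a component, then Lemma~\ref{lem:transport} gives
\[
\int_{\lambda_J}^{\lambda_{J'}}\rho>\log(1+\eps/2)\ge0.4\,\eps.
\]
These ranges of integration do not overlap. By Theorem~\ref{thm:length}, the number of parts is at most
\[
\frac{23r}{0.4\,\eps}+(r+1)+r\le\frac{61r}{\eps}.
\]

Suppose now that the data are rational and the norm is the maximum norm.
There are $O(N^3/\eps)$ polynomials in~\eqref{eq:cuts}. They have degree at most $2N$ and can be computed by interpolation.
Lemma~\ref{lem:algebra} in Appendix~\ref{app:aux} provides their ordered roots and the sample points.
Finally, for rational $s$ and $t$,
\[
d(s,t)=\min\Bigl\{\max_k\textstyle\sum_l|Z_{kl}|\;\Bigm|\;B(t)(I+Z)\Pi(s)=0\Bigr\}
\]
is the value of a linear program of polynomial size. The construction thus runs in polynomial time.
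\end{proof}

\noindent\textbf{Observation:} The fine partition already has polynomial size, and this fact is elementary.
Theorem~\ref{thm:length} is what removes the dependence on the dimension and gives the optimal count.

\section{Approximating the value function}\label{sec:approx}

We now return to~\ref{prob:P}, with its bounded variables and the normalization $\|\bc\|_1\le1$.
In the following theorem, all running times are also polynomial in the encoding length of the instance, and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:algorithm}
Let $0<\eps\le1$ be rational. The margin $\delta$ is not part of the input.
\begin{enumerate}[label=(\roman*)]
\item For every instance, one can compute, in time polynomial in $1/\eps$, a partition of $\Lambda$ into $O(r/\eps)$ intervals $J$ and values $v_J=f_\eps(\lambda_J)$, with $\lambda_J\in J$, such that
\[
f_{2\eps}(\lambda)-\eps\le v_J\le f(\lambda)+\eps\qquad\text{for all }\lambda\in J.
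\]
\item If $\delta\ne0$, one can decide, in time polynomial in $1/\min\{1,|\delta|\}$, whether \ref{prob:P} is feasible for all $\lambda\in\Lambda$. If it is not, an infeasible parameter value is returned.
\item If $\delta>0$, one can compute, in time polynomial in $1/\delta$ and $1/\eps$, a partition of $\Lambda$ into $O(r/(\delta\eps))$ intervals $J$ and values $f(\lambda_J)$, with $\lambda_J\in J$, such that
\[
|f(\lambda)-f(\lambda_J)|\le\eps\qquad\text{for all }\lambda\in J.
\]
In particular, $\min_Jf(\lambda_J)$ and $\max_Jf(\lambda_J)$ are within $\eps$ of $\inf_\Lambda f$ and $\sup_\Lambda f$, respectively.
\end{enumerate}
\end{theorem}

A positive margin allows us to repair a small violation of the bounds.

\begin{lemma}\label{lem:repair}
If $\delta>0$, then $f(\lambda)\le f_\tau(\lambda)+\tau/\delta$ for all $\lambda\in\Lambda$ and $\tau\ge0$.
\end{lemma}

\begin{proof}
Let $\bx$ attain $f_\tau(\lambda)$, and let $\bx^\circ\in X(\lambda)$ satisfy $\delta\one\le\bx^\circ\le(1-\delta)\one$.
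For $\theta=\tau/(\tau+\delta)$, the point $(1-\theta)\bx+\theta\bx^\circ$ is feasible for~\ref{prob:P}.
Its cost exceeds that of $\bx$ by at most $\theta\|\bx^\circ-\bx\|_\infty\le\theta(1+\tau)\le\tau/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
For $0<\tau\le1$, apply Theorem~\ref{thm:main} to the pencil~\eqref{eq:pencil} with accuracy $\tau/8$. We call the result a \emph{$\tau$-partition}. It has $O(r/\tau)$ intervals.
By Lemma~\ref{lem:move} with $R\le2$, it has the following property:
\begin{quote}
$(\ast)$ Let $\lambda\in J$ and $\{s,t\}=\{\lambda,\lambda_J\}$. For every $\bx\in X(s)$ with $\|\bx\|_\infty\le2$, there is $\bx'\in X(t)$ with $\|\bx'-\bx\|_\infty\le\tau$.
\end{quote}
In this situation, $|\bc^\top\bx'-\bc^\top\bx|\le\tau$.
Linear programs at the representatives are solvable in polynomial time, by Lemma~\ref{lem:lp} in Appendix~\ref{app:aux}.

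\medskip\noindent
(i) Take an $\eps$-partition and $\lambda\in J$.
If $f(\lambda)$ is finite, applying $(\ast)$ to an optimal solution gives $v_J\le f(\lambda)+\eps$.
If $v_J$ is finite, applying $(\ast)$ to a solution attaining it gives $f_{2\eps}(\lambda)\le v_J+\eps$.
In the infinite cases, the respective inequality is trivial.

\medskip\noindent
(ii) For $\tau=1,\frac12,\frac14,\dots$, compute a $\tau$-partition and the number $\hat\mu=\min_J\mu(\lambda_J)$, using one linear program per interval.
If $\hat\mu<0$, stop and return a representative at which the program is infeasible.
If $\hat\mu\ge0$, then $(\ast)$ gives
\[
\hat\mu-\tau\le\delta\le\hat\mu.
\]
If $\hat\mu\ge2\tau$, stop and report that the program is feasible throughout $\Lambda$. In that case $\delta\ge\tau$.
A round that does not stop shows that $-\tau\le\delta<2\tau$.
The procedure therefore ends no later than the first round with $\tau<|\delta|/2$.

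\medskip\noindent
(iii) Run the procedure of~(ii), and let $\tau_0$ be its last value of $\tau$.
The first round cannot report feasibility, because $\hat\mu\le1/2$. The round with $\tau=2\tau_0$ was thus executed and did not stop, so $\tau_0\le\delta<4\tau_0$.
Take a $\tau$-partition with $\tau=\tau_0\eps/2$.
For $\lambda\in J$ and $\{s,t\}=\{\lambda,\lambda_J\}$, Lemma~\ref{lem:repair} and $(\ast)$ give
\[
f(t)\le f_\tau(t)+\frac\tau\delta\le f(s)+\tau+\frac\tau\delta\le f(s)+\eps.\qedhere
\]
\end{proof}

\subsection{Total variation}

Under the margin condition, the value function cannot oscillate much more than a bounded rational function of degree $r$.

\begin{theorem}\label{thm:variation}
If $\delta>0$, the total variation of $f$ on $\Lambda$ is at most $70r/\delta$.
\end{theorem}

\begin{proof}
Let $s,t\in\Lambda$ with $\theta=d(s,t)<1$.
Apply Lemma~\ref{lem:move} with $R=1$ to an optimal solution at $s$, and then apply Lemma~\ref{lem:repair}. Since $\delta\le1/2$, this gives
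\[
f(t)-f(s)\le\left(1+\frac1\delta\right)\frac{2\theta}{1-\theta}\le\frac3\delta\cdot\frac{\theta}{1-\theta}.
\]
The same estimate holds with $s$ and $t$ exchanged.
By Lemma~\ref{lem:transport} and arbitrarily fine subdivision, $|f(t)-f(s)|\le(3/\delta)\int_s^t\rho$ whenever $[s,t]\subseteq\Lambda$ consists of regular values.

Take any finite increasing sequence in $\Lambda$ and add the exceptional values of $\Lambda$ to it.
At most $2r$ increments of $f$ involve an exceptional value. Each is at most one in absolute value, because $\|\bc\|_1\le1$.
By Theorem~\ref{thm:length}, the absolute values of the other increments sum to at most $69r/\delta$.
Finally, $2r\le r/\delta$.
\end{proof}

\subsection{A fixed number of parameters}

The fine partition of Section~\ref{sec:partition} does not rely on the parameter being scalar.
Let the constraint matrix be $A+\sum_{i=1}^k\lambda_iD_i$, let $\Lambda\subset\R^k$ be a rational box, and define $f_\tau$, $\mu$ and $\delta$ as before.

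\begin{proposition}\label{prop:multi}
For every fixed $k$, Theorem~\ref{thm:algorithm} remains true if the intervals are replaced by semialgebraic sets, and their number by a polynomial in the quantities that bound the running time.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:algorithm} uses only property $(\ast)$. It therefore suffices to produce, in polynomial time, parts and representatives satisfying the two inequalities of Theorem~\ref{thm:main}.

Consider the polynomials~\eqref{eq:cuts} for all $p=0,\dots,N$, with $\eta=\eps/(3N)$, together with the linear functions that define $\Lambda$.
For fixed $k$, they can be written down in polynomial time.
Partition $\Lambda$ according to their signs. Lemma~\ref{lem:algebra} provides one point in each non-empty part.
Two points in the same part give the same rank, and by~\eqref{eq:formula} the entries of their projectors differ by at most $\eta$.
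Inequality~\eqref{eq:proj} completes the proof.
\end{proof}

\section{Limits}\label{sec:limits}

\subsection{The number of intervals is optimal}

\begin{proposition}\label{prop:sharp}
For every $r\ge1$, there is an instance with $\rank D=r$ and margin $1/4$ whose value function has total variation $r/2$.
For $\eps\le1/20$, every partition of this instance as in Theorem~\ref{thm:main} (for the maximum norm) or as in Theorem~\ref{thm:algorithm}(iii) has at least $r/(24\eps)$ intervals.
\end{proposition}

\begin{proof}
Let $\Lambda=[-1,1]$ and impose on $u_0,\dots,u_r\in[-1,1]$ the equalities
\[
u_0=\tfrac12,\qquad u_1=\lambda u_0,\qquad u_{j+1}=2\lambda u_j-u_{j-1}\quad(1\le j<r).
\]
Their unique solution is $u_j=T_j(\lambda)/2$, where $T_j$ is the Chebyshev polynomial of degree $j$.
Pass to the variables $x_j=(1+u_j)/2$ as in Remark~\ref{rem:form}, and minimize $x_r$.
The rank is $r$, the margin is $1/4$, and $f=1/2+T_r/4$.
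This function alternates between $1/4$ and $3/4$ at $r+1$ points and is monotone between them, so its total variation is $r/2$.

In a partition of either kind, $|f(\lambda)-f(\lambda_J)|\le3\eps$ on $J$. For Theorem~\ref{thm:main}, this follows from Lemma~\ref{lem:move} and the uniqueness of the solution.
Thus $f$ ranges over an interval of length at most $6\eps<1/2$ on $J$, and the closure of $J$ contains at most one of the $r+1$ points.
The variation of $f$ on $J$ is then at most $12\eps$, and the bound follows.
\end{proof}

\subsection{High accuracy remains NP-hard}

\begin{proposition}\label{prop:hard}
Unless $\mathrm P=\mathrm{NP}$, neither $\inf_\Lambda f$ nor $\sup_\Lambda f$ can be computed within $\eps$ in time polynomial in the encoding length and $\log(1/\eps)$, even for instances with $\delta\ge1/4$.
\end{proposition}

\begin{proof}
It is NP-hard to decide whether \ref{prob:P} is feasible for some $\lambda\in\Lambda$.
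This follows from the reduction for the min--min problem in~\cite{bcll}, which builds on Matsui~\cite{matsui}: once the threshold on the objective is added as a constraint, all variables have explicit bounds of polynomial encoding length, and Remark~\ref{rem:form} applies.

For such an instance, write $M(\lambda)=A+\lambda D$ and set
\[
h(\lambda)=\min\{\|M(\lambda)\bx-\bb\|_1\mid\zero\le\bx\le\one\}.
\]
The function $h$ is continuous, and the answer is yes exactly when $\min_\Lambda h=0$.
By Cramer's rule, $h$ is piecewise rational, with pieces of polynomial encoding length. Its breakpoints are roots of polynomials of polynomial encoding length.
Its minimum is attained at an endpoint, a breakpoint or an isolated critical point of a piece.
By Lemma~\ref{lem:algebra}, the minimum is either zero or at least $2^{-L}$, where $L$ is polynomial in the encoding length.

Choose a rational $R>0$ that is at least twice as large as both $\|M(\lambda)\bx-\bb\|_\infty$ and $\|M(\lambda)^\top\by\|_\infty$, for all $\lambda\in\Lambda$, $\bx\in[0,1]^n$ and $\by\in[-1,1]^m$. Then
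\begin{align*}
h(\lambda)&=\min\{R\,\one^\top(\mathbf p+\mathbf q)\mid M(\lambda)\bx-R(\mathbf p-\mathbf q)=\bb,\ \ \zero\le\bx,\mathbf p,\mathbf q\le\one\},\\
-h(\lambda)&=\min\{\bb^\top\by+R\,\one^\top\mathbf q\mid M(\lambda)^\top\by=R(\mathbf p-\mathbf q),\ \ \|\by\|_\infty\le1,\ \ \zero\le\mathbf p,\mathbf q\le\one\}.
\end{align*}
The second identity follows from the minimax theorem applied to $\by^\top(M(\lambda)\bx-\bb)$.

The first program has margin at least $1/4$: take $\bx=\frac12\one$, and let $\mathbf p$ and $\mathbf q$ be symmetric about $\frac12\one$.
The second has margin $1/2$ in the form of Remark~\ref{rem:form}: take $\by=\zero$ and $\mathbf p=\mathbf q=\frac12\one$.
Normalizing the objectives changes $L$ only polynomially.
The infimum of the first value function, or the supremum of the second, computed with polynomially many bits of accuracy, thus decides the NP-hard problem.
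\end{proof}

\subsection{Valid dual bounds can be exponential}\label{sec:duals}

As noted in~\cite{bcll}, imposing $|y_i|\le M$ on the multipliers of the equalities amounts to allowing their violation at a price of $M$ per unit.
The next example shows that neither this device nor the standard McCormick relaxation~\cite{mccormick} can replace Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:duals}
For $q\ge1$ and $\Lambda=[1/4,1/2]$, consider
\[
\min\{u_0\mid u_j=\lambda u_{j-1}\ (1\le j\le q),\ \ u_q=0,\ \ -1\le u_0,\dots,u_q\le1\}.
\]
Its value is $0$ for every $\lambda\in\Lambda$, its margin is $1/2$, and the partition constructed in Theorem~\ref{thm:main} has a single interval. However:
\begin{enumerate}[label=(\roman*)]
\item with multipliers bounded by $M\le2^{q-1}$, the value is at most $-1/4$ for every $\lambda\in\Lambda$;
\item on every subinterval of $\Lambda$ of length at least $2^{1-q}$, the McCormick relaxation of the joint minimization over $(\lambda,u)$, with the given bounds on $u$, has value at most $-1/2$.
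\end{enumerate}
\end{proposition}

\begin{proof}
For $\lambda\ne0$, the equalities force $u=0$. This proves the first three claims, since the kernel is constant on $\Lambda$.

The point with $u_j=-\lambda^j/2$ for $j<q$ and $u_q=0$ has cost $-1/2$.
It violates only the equality $u_q=\lambda u_{q-1}$, and it does so by $\lambda^q/2\le2^{-q-1}$. This proves~(i).

At the midpoint $\lambda$ of an interval of length $h$, the McCormick inequalities for a product $z=\lambda u$ with $u\in[-1,1]$ reduce to $|z-\lambda u|\le\frac h2(1-|u|)$.
For $|u|\le1/2$ and $h\ge2^{1-q}$, they allow an error of $2^{-q-1}$. The same point is then feasible for the relaxation, which proves~(ii).
\end{proof}

\noindent\textbf{Observation:} What a positive margin does bound is the vector of reduced costs $\mathbf g=\bc-(A+\lambda D)^\top\by$ of an optimal multiplier $\by$.
Let $\bx^\star$ be optimal and let $\bx^\circ\in X(\lambda)$ have margin $\delta$. Complementary slackness gives the familiar estimate
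\[
\delta\|\mathbf g\|_1\le\mathbf g^\top(\bx^\circ-\bx^\star)=\bc^\top(\bx^\circ-\bx^\star)\le1.
\]
Thus $\|\mathbf g\|_1\le1/\tau_0$ is valid throughout $\Lambda$, where $\tau_0$ is the number computed in the proof of Theorem~\ref{thm:algorithm}(iii).

\section{Conclusion}\label{sec:conclusion}

The kernel of a pencil travels a total distance of order at most the rank of its parametric part, in every norm and however ill-conditioned the pencil is.
For linear programs with bounded variables, this gives a method that branches on the parameter alone, keeps the equalities exact, and treats the best and the worst case in the same way.
Under a uniform margin, it approximates the true extrema. Without a margin, its guarantee involves slightly relaxed variable bounds.

Three questions remain.
We have not shown that the dependence on $\delta$ is optimal.
For $k$ parameters, we obtain only a polynomial count, and it would be interesting to know whether $O((r/\eps)^k)$ parts suffice in every norm when each $D_i$ has rank at most $r$.
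Finally, our construction of the partition uses exact algebraic computations and auxiliary linear programs, and we have not implemented it.
A numerically efficient version would make it possible to test the approach on the instances left unsolved in~\cite{bcll}.

\begin{appendices}

\section{Results from the literature used in the algorithms}\label{app:aux}

Polynomials are encoded by listing all their rational coefficients up to their degree.

\begin{lemma}[see \cite{bpr,renegar92}]\label{lem:algebra}
Fix $k$, and let a finite family of polynomials in $k$ variables be given.
\begin{enumerate}[label=(\roman*)]
\item One can compute in polynomial time a set of points realizing every sign vector that the family takes on $\R^k$.
The coordinates of each point lie in a real algebraic number field of polynomial degree and have polynomial encoding length.
\item If $k=1$, one can isolate and order the real roots of the non-zero polynomials in polynomial time, and find a rational point between any two consecutive roots.
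\item If $k=1$, a finite non-zero value of a quotient of two of the polynomials, reduced to lowest terms, at one of these roots has absolute value at least $2^{-L}$, where $L$ is polynomial in the encoding length of the polynomials involved.
\end{enumerate}
\end{lemma}

\begin{lemma}[Beling \cite{beling}]\label{lem:lp}
A linear program whose coefficients lie in a given real algebraic number field can be solved exactly in time polynomial in its encoding length and in the degree of the field.
\end{lemma}

\end{appendices}

\end{document}
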